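\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.8in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\tags}{tags}
\DeclareMathOperator{\Read}{Read}

\title{Computing the Index Complexity is NP-Hard\\ under Randomized Quasi-Polynomial Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wyeth and Sturtivant \cite{WS} based a theory of induction on the index complexity of a string, the number of NAND gates needed to compute each bit from its position. Unlike Kolmogorov complexity, it can be computed by exhaustive search. We prove that computing it is NP-hard under randomized quasi-polynomial time many-one reductions. This is the Minimum Circuit Size Problem for total, single-output functions and two-input NAND gates, with no restriction on depth or fan-out. The proof uses no oracle and no unproved assumption. Its main idea is that a family of circuits which nearly meets the counting bound contains a wire that can be reattached almost anywhere, and that this wire constrains the values of almost all the gates.
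\end{abstract}

\section{Introduction}

The index complexity $I(x)$ of a string $x$ of length $2^n$ is the size of the smallest circuit of two-input NAND gates with truth table $x$. It was proposed in \cite{WS} as a replacement for Kolmogorov complexity in Solomonoff induction. Circuits always halt, so the simplest explanation of the data can be found by a finite search. Whether that search can be avoided is one of the oldest questions in complexity theory \cite{Tra}. Deciding whether $I(x)$ is at most a given number is the Minimum Circuit Size Problem (MCSP) over the NAND basis.

We give a randomized quasi-polynomial time reduction from 3SAT to this problem (theorem \ref{Main}). The reduction builds a large random network which can be run in many modes. The outputs in each mode define a list of keys. Some positions of $x$ ask for an output in a mode whose name is encrypted under that mode's own keys. A circuit can answer by storing a second copy of enough keys to decrypt the name, and then running the network once. If the formula is satisfiable, very few keys suffice. The construction is in section \ref{Defs}.

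The difficulty is to show that otherwise no circuit of about the same size works, however it represents the network. In section \ref{Hardness} we show that such circuits would be typical for a natural prior on circuits. A typical circuit has wires that rarely matter, and one of these can be reattached to almost any gate without violating the local consistency of the truth table. This forces almost all gates to depend on the mode in a way that is independent of its encryption. The few remaining gates must then do the decryption, and they are too few to hold the keys.

The estimates for the random network are proved in the appendix, which ends with a glossary.

\section{Background}

\subsection{Minimizing circuits}

The modern study of MCSP began with Kabanets and Cai \cite{KC}. The problem is hard for statistical zero knowledge \cite{AD}. NP-hardness under randomized reductions is known for multi-output functions \cite{ILO}, for partial functions \cite{Hir}, and, in quasi-polynomial time, for constant depth formulas \cite{IlaF}. For total functions and general circuits, the closest results are Ilango's, relative to a random oracle \cite{IlaO}, and the quasi-polynomial reduction of Hirahara and Ilango, which needs three cryptographic and complexity assumptions \cite{HI}. Recent papers list the unconditional question as open \cite{Gaj,HV}.

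Our reduction is consistent with the known obstacles. A deterministic polynomial time many-one reduction would separate EXP from ZPP \cite{MW}, but ours is randomized. It also depends on counting NAND circuits, so it is not oracle-independent in the sense of \cite{HW}.

We take from Hirahara \cite{Hir} the idea of encrypting under the variables of a monotone formula and asking which keys a small circuit knows. Ilango \cite{IlaO} makes such a function total by checking each input with an oracle; our network plays a similar role, but the circuit has to pay for it. Exploiting the lack of spare room in a nearly optimal representation is familiar from succinct data structures \cite{Gol}. Our encoding of circuits is the one used to count relaxed binary trees \cite{EFW}. We also adapt the satisfiability coding lemma \cite{PPZ}, the golden ratio fixed point of \cite{Val}, random-order evaluation of NAND trees \cite{Sni}, and the reconstruction of read-once formulas from pairs of variables \cite{AHK}.

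\subsection{Results we use} \label{Tools}

Besides standard probability and entropy inequalities, we use three published results.

\emph{Label Cover} \cite{ALMSS,Raz}. For every $j\ge1$, a 3CNF of length $n_0$ can be transformed in time $n_0^{O(j)}$ into a projection game on a biregular bipartite graph with $2^{O(j)}$ labels. Its value is 1 if the 3CNF is satisfiable and at most $2^{-j}$ otherwise.

\emph{Strong extractors} \cite{RRV}. For large $u$ and $\sqrt u\le k\le u$ there is a function $\Ext$, computable in time $u^{O(1)}$, from a $u$-bit input and a seed of $O(\lg^3u)$ bits to $\lfloor k/2\rfloor$ bits, with the following property. If $X$ has min-entropy at least $k$ and $\sigma$ is an independent uniform seed, then $(\sigma,\Ext(X,\sigma))$ is within $1/u$ of uniform. We may pad the seed and truncate the output.

\emph{Heights of trees} \cite{FO}. A uniformly random plane binary tree with $\ell$ internal vertices has expected height $O(\sqrt\ell)$.

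\section{Definitions} \label{Defs}

We write $\lg$ for the binary logarithm and identify a string with the function it tabulates. The nodes of a circuit are its inputs and gates. Only gates count towards size, and the two inputs of a gate may coincide.

Let $\psi$ be a 3CNF of length $n_0$, which we assume is large. Put $L=\lceil\lg n_0\rceil^2$ and $W=2^L$. Let $\ell$ and $m$ be the least powers of two that are at least $L^{80}$ and $L^a$ respectively. The constant $a\ge80$ is chosen in section \ref{Yes}. Set
\[
s=mW,\qquad s^*=s+\frac{sL}{\ell},\qquad r=\frac{sL^3}{\ell},\qquad \alpha=\lfloor L\sqrt\ell\rfloor,
\]
\[
K=2^{\lceil L^{0.9}\rceil},\qquad \epsilon=2^{-\lceil\sqrt L\rceil},\qquad N=\frac{W}{2^{\lfloor\zeta L\rfloor}},\qquad \lambda=\Big\lfloor\frac{s}{NKL^5}\Big\rfloor=W^{\zeta-o(1)}.
\]
We use two strong extractors with $L^4$-bit seeds. $\Ext_1$ maps $W/N$ bits of min-entropy $2\lambda$ to $\lambda$ bits. $\Ext_2$ maps $\lambda$ bits of min-entropy $\lambda/2$ to $L^6$ bits, with error $1/\lambda$. The constant $0<\zeta\le1/4$ is small enough that both have circuits of size $W^{1/4}$.

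\subsection{The constraints}

\begin{lemma} \label{Constraints}
In randomized time $2^{o(L)}$ we can compute from $\psi$ a list of monotone DNFs, called constraints, on $N_0$ variables, where $N_0$ is a power of two. Each constraint has $L^{O(1)}$ terms, and each term is a list of $2L$ variables. If $\psi$ is satisfiable, some set of at most $N_0/\ell$ variables satisfies all constraints. Otherwise, with probability $1-o(1)$, no set of at most $N_0/2$ variables does.
\end{lemma}

The proof is in section \ref{ConstraintProof}. We take $N/N_0$ disjoint copies of this system, so that there are $N$ variables and at most $W$ constraints.

\subsection{The network}

Stage 0 of the network consists of $W$ \emph{sources}. Each stage $i=1,\dots,m$ consists of $W/\ell$ binary trees with $\ell$ NAND gates each, so there are $s$ gates in all. The shape of each tree is uniform among plane binary trees of height at most $h=O(\sqrt\ell)$. By section \ref{Tools} we can choose $h$ so that there are at least $4^\ell/\ell^2$ shapes. Each leaf in stage $i$ is a \emph{pointer} to a uniformly random one of the $iW$ nodes in earlier stages, and takes the value of that target. The shapes and these pointers form the \emph{wiring}. Stage $m+1$ consists of $W$ further uniform pointers, called \emph{taps}, which we also count as nodes. All choices are independent.

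Each source gets an independent \emph{background} bit, equal to 1 with probability $\varphi=(\sqrt5-1)/2$. A \emph{mask} is a set $A$ of sources, and $v(A)$ is the value of node $v$ when the background is complemented on $A$. A \emph{password} is a mask of size at most $\alpha$.

There are $K$ \emph{modes} $c=1,\dots,K$, with independent masks $M_c$. In each, the sources are included $L$-wise independently with probability $\epsilon$. Concretely, we identify the sources with $\mathbb F_W$ and include those at which a random polynomial of degree less than $L$ has its first $\lceil\sqrt L\rceil$ bits zero. We also put $M_0=\emptyset$.

\subsection{The string}

Partition the taps uniformly at random into $N$ equal groups, one for each variable $g$. The \emph{block} $\tau_{g,c}(A)$ lists the values of group $g$ under the mask $M_c\triangle A$. The \emph{key} $\kappa_{g,c}$ is $\Ext_1$ applied to $\tau_{g,c}(\emptyset)$, with an independent random seed for each pair $(g,c)$.

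Give each mode a uniformly random $L^6$-bit label $\xi_c$. For a term $(g_1,\dots,g_{2L})$ and seeds $\sigma_1,\dots,\sigma_{2L}$, the \emph{tag} of mode $c$ is
\[
\xi_c\oplus\bigoplus_{i=1}^{2L}\Ext_2(\kappa_{g_i,c},\sigma_i).
\]
If $e$ is a constraint and $\sigma$ assigns a seed to every occurrence of a variable in $e$, let $\tags(c,e,\sigma)$ list the tags of all its terms. The modes are \emph{separated} if, for every term and all seeds, their $K$ tags are distinct. A union bound over the labels shows that this fails with probability at most $2^{O(L^5)-L^6}$. In that case the reduction outputs a fixed yes instance.

Otherwise it outputs $(x,s^*)$. The positions of $x$ are queries of two kinds.
\begin{itemize}
\item A \emph{direct} query is $(c,A,u)$, where $0\le c\le K$, $A$ is a password, and $u$ is a root or a tap. Its answer is $u(M_c\triangle A)$.
\item A \emph{sealed} query is $(A,u,e,\sigma,\theta)$, where $A$ is a password and $u$ is a root. Suppose some mode $c$ has $\theta=\tags(c,e,\sigma)$, and has $\tau_{g,c}(A)=\tau_{g,c}(\emptyset)$ for every variable $g$ of $e$. Then the answer is $u(M_c\triangle A)\oplus(c\bmod2)$. Otherwise it is 0.
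\end{itemize}
Queries are written in $n=L^{O(1)}$ bits, with passwords as padded sorted lists. Malformed queries have answer 0. The whole reduction takes time $2^{L^{O(1)}}$. Sampling with fair coins changes probabilities by $o(1)$, which we ignore.

\section{Hardness of the Index Complexity} \label{Hardness}

\begin{theorem} \label{Main}
There is a randomized algorithm which, in time $2^{(\lg n_0)^{O(1)}}$, maps a 3CNF $\psi$ of length $n_0$ to a truth table $x$ and an integer $s^*$. If $\psi$ is satisfiable, then always $I(x)\le s^*$. If $\psi$ is unsatisfiable, then $I(x)>s^*$ with probability at least $2/3$.
\end{theorem}

\subsection{The satisfiable case} \label{Yes}

Fix a set of at most $N/\ell$ variables satisfying all constraints, and a true term in each constraint. Store the keys of these variables for all modes. Choose a linear checksum of $\alpha L^2$ bits which distinguishes $\tau_{g,c}(A)$ from $\tau_{g,c}(\emptyset)$ whenever they differ. A random linear map does so, since there are at most $NK(W+1)^\alpha$ cases. Store the checksum of every $\tau_{g,c}(\emptyset)$, along with the constraints, labels, polynomials and seeds of $\Ext_1$.

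On a sealed query, compute the $K$ tags of the true term of $e$. By separation at most one agrees with $\theta$, and only its mode $c$ can meet the definition. If none agrees, answer 0. Otherwise run the network once, under $M_c\triangle A$. Use the checksums to check that the blocks of $e$ are unchanged, compute their keys, check the remaining tags, and answer. Direct queries use the same copy of the network.

A table lookup takes a number of gates linear in the number of stored bits. The $2L$ lookups of stored keys therefore cost $O(LNK\lambda/\ell)=O(s/\ell)$, and so does selecting a root. Everything else outside the network costs $WL^{O(1)}$, with an exponent independent of $a$. Choose $a$ so that this is at most $s/\ell$. Then $I(x)\le s+O(s/\ell)\le s^*$.

\subsection{Properties of the string}

Call a tree of the network \emph{identifiable} if every tree with $\ell$ gates and leaves in earlier stages, whose root agrees with it on all passwords, is obtained from it by swapping the inputs of gates.

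A \emph{test} of an $n$-input circuit $D$ is a Boolean function of at most three of its nodes. We restrict a test by replacing each input with a constant or a literal of $(\sigma,z)\in\{0,1\}^{L^4}\times\{0,1\}^{L^6}$. We say $D$ \emph{knows} $\kappa\in\{0,1\}^\lambda$ if, for uniform $\sigma$ and $z$, some restricted test accepts $(\sigma,\Ext_2(\kappa,\sigma))$ and $(\sigma,z)$ with probabilities differing by more than $1/\lambda$.

\begin{lemma} \label{Properties}
With probability $1-o(1)$ the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item All but $s/\ell^3$ trees are identifiable.
\item For every password $A$ and root $u$, at least $0.99K$ modes satisfy $u(M_c\triangle A)=u(A)$.
\item For every password $A$ and mode $c$, at most $W^{0.02}$ taps $u$ have $u(M_c\triangle A)\ne u(M_c)$.
\item No $n$-input circuit of size at most $s/L^7$ knows $\kappa_{g,c}$ for $NK/100$ or more pairs $(g,c)$.
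\end{enumerate}
\end{lemma}

The proof is in sections \ref{Local}--\ref{Keys}.

From now on suppose that $\psi$ is unsatisfiable, but that the reduction outputs a yes instance with probability more than $1/3$. By averaging, fix every random choice except the wiring and the targets of the taps, so that two things hold. First, the constraints satisfy the last assertion of lemma \ref{Constraints}. Second, with conditional probability at least $1/4$, the modes are separated, (P1)--(P4) hold, and $I(x)\le s^*$. Let $\mathcal F$ be the set of strings obtained in this event. The \emph{profile} of a string or circuit is its list of answers to the queries $(0,A,u)$ with $u$ a root.

\begin{lemma} \label{Count}
$|\mathcal F|\ge2^ss!\,2^{-O(sL/\ell)}$, and at most $2^{O(sL/\ell)}$ members of $\mathcal F$ share a profile.
\end{lemma}

Proof: Normalize a wiring stage by stage, replacing each tree with the first of its swapped versions and readdressing later pointers accordingly. In a normalized wiring, an identifiable tree is determined by the profile and the earlier stages. Any tree and its location can be described in $O(\ell L)$ bits. So at most $2^{O(sL/\ell^2)}$ normalized wirings satisfying (P1) share a profile. The taps take $O(WL)=O(sL/\ell)$ more bits, which proves the second claim.

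The wiring is uniform on a set of size at least
\[
(4^\ell/\ell^2)^{s/\ell}\prod_{i=1}^m(iW)^W\ge4^ss!\,\ell^{-2s/\ell}.
\]
At least a quarter of these occur in our event, and at most $2^s$ have the same normal form. Counting profiles gives the first claim. $\square$

\subsection{A prior on circuits}

Order the two inputs of each gate of a circuit, and traverse it depth first from the output. Write the result in reverse Polish notation, using the symbol $\uparrow$ when a gate is completed, and a pointer when we meet an input or a previously completed gate. Inputs are numbered $1,\dots,n$, and gates are numbered from $n+1$ in order of completion. A circuit with $s'$ gates, all leading to the output, becomes a \emph{word} of length $2s'+1$.

Let $Q$ be the product measure under which position $i$ is $\uparrow$ with probability $1/2$, and is otherwise a uniform pointer in $[n+\lfloor i/2\rfloor]$. In the word of a circuit, the $j$th pointer has position at most $2j-1$. Each such word therefore has probability at least $2^{-2s'-1}/(n+s')!$.

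Choose a minimum circuit for each member of $\mathcal F$, and keep those of the most common size $s'\le s^*$. Let $\Omega$ consist of all their words, under all orderings.

\begin{lemma} \label{Typical}
$s'\ge s/2$ and $Q(\Omega)\ge2^{-r}$.
\end{lemma}

Proof: If $s'<s/2$, lemma \ref{Count} would give $Q(\Omega)>1$. Let $t(w)$ count the gates of a word $w$ whose two inputs coincide. Distinct nodes of a minimum circuit compute distinct functions, so a circuit with $t$ such gates has $2^{s'-t}$ distinct words. Hence
\[
\sum_{w\in\Omega}2^{t(w)}Q(w)\ge\frac{|\mathcal F|}{s^*+1}\cdot\frac{2^{-s^*-1}}{(n+s^*)!}\ge2^{-O(sL^2/\ell)}\ge2^{-r/4}.
\]
The second input of such a gate is a pointer whose value is determined by the preceding symbols. Since $\sum_i1/(n+\lfloor i/2\rfloor)\le3L$, the words with $t(w)=t$ have measure at most $(3L)^t/t!$. Those with $t\ge r/4$ thus contribute at most $2^{-r}$ to the sum. The others have $2^{t(w)}\le2^{r/4}$, and the bound follows. $\square$

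Call the last $\lfloor s/L^{10}\rfloor$ positions of a word \emph{late}. The inputs, and the gates completed before these positions, are \emph{early}. For words of $\Omega$ the number $E$ of early nodes lies between $s/3$ and $2s$.

Pad all seed lists $\sigma$ to a common length. Fix a set $\Sigma$ of at most $W^3$ seed lists such that every circuit of size $W^2$ which accepts a quarter of all lists accepts a member of $\Sigma$. A random set works, by a union bound. Given a table of keys, the \emph{bundle} of a password $A$ consists of all direct queries with password $A$, and all sealed queries $(A,u,e,\sigma,\tags(c,e,\sigma))$ with $\sigma\in\Sigma$. It has at most $W^6$ members. The \emph{key queries} are the direct queries $(c,\emptyset,u)$ with $u$ a tap. There are at most $W^2$ of them, and their answers determine a table of keys.

\begin{lemma} \label{Frame}
Let $B=\lfloor s/L^{15}\rfloor$ and $\eta=2^{-53}$. There is a word with $B$ late pointers left blank, such that filling them with any $y\in[E]^B$ gives a circuit $C_y$, and:
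\begin{enumerate}[label=(\roman*)]
\item on every input, at least $\eta E$ early nodes take each of the values 0 and 1;
\item the set $Y$ of fillings that give words of $\Omega$ has density at least $2^{-r-1}$;
\item the answers of $C_y$ to the key queries do not depend on $y$;
\item for the resulting keys, the answers of $C_y$ on each bundle depend on at most $\alpha$ coordinates of $y$.
\end{enumerate}
\end{lemma}

Proof: We reveal a $Q$-random word in steps, abandoning it if it can no longer lie in $\Omega$. We exclude a constant number of events, each of probability at most $2^{-2r}$.

\emph{Balance.} An early gate with value 1 has a wire from an early node with value 0, and at most one wire out of each node is not a pointer. So if fewer than $\eta E$ early nodes are 0, some set of at most $2\eta s$ nodes receives $s/4$ pointers. At least $s/8$ of these have position beyond $s/8$. The probability that such a set exists is at most $2^{2s}2^{3s}(32\eta)^{s/8}=2^{-s}$. In the other direction, every early gate with value 0 feeds a gate with value 1. If fewer than $\eta E$ early nodes were 1, there would be at least $E/4$ such consumers, and too few gates are late for this to be possible. Reveal the positions that are not late, and assume (i).

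\emph{Cells.} Put $d=\lceil10L/\eta\rceil$, so that $(1-\eta)^d\le W^{-10}$. Divide the late positions into segments of length $L^3$. Reading a segment backwards generates a branching process in which each vertex is, with equal probability, a pointer or a gate with two children. Call the segment a \emph{cell} if this tree is completed within it, and has a path from its root along which at least $2d+1$ gates have a pointer as their other input.

The probabilities $p_j$ of reaching depth $j$ satisfy $p_0=1$ and $p_{j+1}=p_j-p_j^2/2$, so $p_j\ge1/(j+1)$. The expected number of vertices at depth $10d$ whose path has at most $2d$ side pointers is $\Pr[\mathrm{Bin}(10d,1/2)\le2d]\le e^{-d}$. The tree has more than $L^3$ vertices with probability $O(L^{-3/2})$, the probability that a simple random walk has not yet hit $-1$. So segments are cells independently with probability $\Omega(1/L)$. By a Chernoff bound we may assume there are at least $4B$ cells.

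The expected number of pointers to nodes that are not early is $O(s/L^{20})$, so we may assume there are at most $s/L^{18}$. Reveal these pointers and the positions of all $\uparrow$ symbols. Discard each cell containing such a pointer or its target. In each remaining cell choose a path as above by a fixed rule. Starting from the root, call its first $d$ side pointers \emph{upper guards}, the next $d$ \emph{lower guards}, and the next one the \emph{probe}. Reveal all other pointers.

The guards and probes are now independent and uniform on $[E]$, and the values of the early nodes on every input are fixed. Each gate of a remaining cell has at most one outgoing wire. Therefore, if a guard is 0 on some input, the guards and probe below it do not affect the output on that input.

\emph{Upper guards.} Reveal these. By (i), the probability that some key query makes all upper guards of a given cell 1 is at most $W^{-8}$, independently for different cells. This happens in $r$ cells with probability at most $(sW^{-8})^r$. Discard the cells where it happens, and reveal their pointers. The answers to the key queries are now determined, and so are the bundles.

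\emph{Lower guards.} Reveal these. Say that $A$ \emph{opens} a cell if some query in its bundle makes all lower guards 1. This has probability at most $W^{-4}$, independently for different cells. While some password opens at least $\alpha$ remaining cells, discard $\alpha$ of those cells. The probability that this continues for $j=\lceil r/\alpha\rceil$ rounds is at most
\[
\big((W+1)^\alpha s^\alpha W^{-4\alpha}\big)^j\le W^{-r}.
\]
So at least $B$ cells remain. Keep $B$ probes blank and reveal the others. This gives (iii) and (iv). The excluded events have total probability $O(2^{-2r})$, so by lemma \ref{Typical} some outcome also satisfies (ii). $\square$

\subsection{A wire that can be moved}

Fix this partial word and its keys. Call a filling $y$ \emph{valid} if, for each password $A$, some member of $\mathcal F$ agrees with $C_y$ on the key queries and on the bundle of $A$. The member may depend on $A$. The set $V$ of valid fillings contains $Y$, and it is defined by conditions that each involve at most $\alpha$ coordinates. Write $y^{j\to p}$ for $y$ with coordinate $j$ changed to $p$.

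\begin{lemma} \label{Move}
There are $y\in V$ and $j$ such that $P=\{p:y^{j\to p}\in V\}$ omits at most $s/L^{10}$ early nodes, and two members of $P$ give circuits with different profiles.
\end{lemma}

Proof: For $y\in V$, let $\rho_j(y)$ be the fraction of $p$ with $y^{j\to p}\notin V$. Following \cite{PPZ}, generate a filling in a uniformly random order of coordinates. Choose each coordinate uniformly among the values that violate no condition whose other coordinates are already assigned, and stop if there are none. Along the way to $y$, each value counted by $\rho_j(y)$ is excluded with probability at least $1/\alpha$ over the order. Since $1/(1-z)\ge e^z$, Jensen's inequality shows that $y$ is generated with probability at least $E^{-B}\exp(\sum_j\rho_j(y)/\alpha)$. Thus
\begin{equation} \label{Coding}
\Big\{y\in V:\sum_j\rho_j(y)>2\alpha r\Big\}\quad\text{has density at most }e^{-2r}.
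\end{equation}

Now partition $V$ into classes by profile. If $y,y'\in Y$ compute the same string, they give words of the same minimum circuit. Each early node computes the same function in both, so it is the same node of that circuit and has the same fan-out. Hence $y'$ is a rearrangement of $y$. By lemma \ref{Count}, each class meets $Y$ in a set of density at most $2^{O(sL/\ell)}B!/E^B\le2^{-10B}$. Fewer than $2^{3B}$ classes have density above $2^{-3B}$. The remaining, small, classes therefore have total density at least $2^{-r-2}$.

Let $y$ be uniform in a small class, and let $\pi_j(y)\ge1/E$ be the fraction of $p$ for which $y^{j\to p}$ stays in that class. The chain rule gives $\sum_jH(y_j\mid y_{-j})\le H(y)\le B\lg E-3B$, that is,
\[
\mathbb E\sum_j\lg(1/\pi_j(y))\ge3B.
\]
So on average at least $B/\lg E$ coordinates have $\pi_j<1/4$. At least a $1/(2\lg E)$ fraction of each small class then has at least $B/(2\lg E)$ such coordinates. By (\ref{Coding}), one of these fillings also has $\sum_j\rho_j\le2\alpha r$. It has a coordinate with $\pi_j<1/4$ and
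\[
\rho_j\le\frac{4\alpha r\lg E}{B}=O\Big(\frac{L^{20}}{\sqrt\ell}\Big)=O(L^{-20}).
\]
In particular, some change of this coordinate leaves the class but stays in $V$. $\square$

\subsection{The unsatisfiable case}

Fix $y$, $j$ and $P$ from lemma \ref{Move}. Write $C_p$ for the circuit with filling $y^{j\to p}$, and $p[q]$ for the value of early node $p$ on query $q$. The circuits $C_p$ differ in one wire. For fixed $q$, the answer $C_p(q)$ is therefore a function of the single bit $p[q]$.

There are a password $A$, a root $u$, and $p_0,p_1\in P$ with $C_{p_0}(0,A,u)\ne C_{p_1}(0,A,u)$. By validity and (P2), the set $\mathcal C$ of modes with $C_{p_0}(c,A,u)\ne C_{p_1}(c,A,u)$ has size at least $0.98K$.

Call a tap $v$ \emph{disturbed} in mode $c$ if $C_p(c,A,v)\ne C_p(c,\emptyset,v)$ for some $p\in P$. The right side does not depend on $p$. If one $p$ disturbs $v$, so does every member of $P$ with the same value on $(c,A,v)$, and by lemma \ref{Frame}(i) there are at least $\eta E/2$ of these. By validity and (P3), each $p$ disturbs at most $W^{0.02}$ taps. So each mode has $O(W^{0.02})$ disturbed taps.

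Let $q(c,e,\sigma)=(A,u,e,\sigma,\tags(c,e,\sigma))$. Call it a \emph{clean} query for $c\in\mathcal C$ if $\sigma\in\Sigma$ and no variable of $e$ has a tap disturbed in mode $c$. For a clean query $q$, validity gives
\begin{equation} \label{Link}
C_p(q)=C_p(c,A,u)\oplus(c\bmod2)\qquad\text{for all }p\in P.
\end{equation}
Neither side is constant in $p$. So $p[q]\oplus p[(c,A,u)]$ is the same for all $p\in P$. If $p^*$ is the first node of $P$, it follows that there are bits $\delta_c(p)$ with
\begin{equation} \label{Pin}
p[q]=p^*[q]\oplus\delta_c(p)\qquad\text{for all }p\in P\text{ and all clean queries }q\text{ for }c.
\end{equation}

We use this to shrink $C_y$. Initially every mode of $\mathcal C$ is \emph{alive}. Go through the gates $p\in P\setminus\{p^*\}$ in order. Let $\delta(p)$ be a majority value of $\delta_c(p)$ among the alive modes, drop the modes that disagree, and replace $p$ by $p^*\oplus\delta(p)$. One shared gate supplies the negation of $p^*$. The resulting circuit $D$ has at most $2s/L^{10}+2$ gates.

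By induction and (\ref{Pin}), if $c$ is alive when $p$ is reached, then on clean queries for $c$ the circuit $D$ reproduces the values of all nodes before $p$. The NAND of the two inputs of $p$, added modulo 2 to $p^*$, is then a test of $D$ which equals $\delta_c(p)$ on these queries. If $c$ is never dropped, $D$ also reproduces the output.

Call $c\in\mathcal C$ \emph{hidden} if $D$ knows $\kappa_{g,c}$ for fewer than $N/5$ variables $g$. Our keys are those of a member of $\mathcal F$, so by (P4) at least $0.93K$ modes are hidden.

\begin{lemma} \label{Hidden}
If $c$ and $c'$ are hidden, no test of $D$ is 1 on all clean queries for $c$ and 0 on all clean queries for $c'$.
\end{lemma}

Proof: Mark a variable if $D$ knows its key in mode $c$ or in mode $c'$. Fewer than $2N/5$ variables are marked, so in at least a fifth of the copies of the constraint system at most half are marked. There are $W^{1-\zeta-o(1)}$ copies, so one of these contains no tap disturbed in either mode. By lemma \ref{Constraints}, it has a constraint $e$ in which every term has an unmarked variable.

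Choose $\sigma$ uniformly from all seed lists, and replace the tags of $q(c,e,\sigma)$ by uniform strings, one term at a time. At each step, fix all randomness outside that term's tag, and all its seeds except the seed of one unmarked occurrence. What remains is a restricted test, so the acceptance probability changes by at most $1/\lambda$. The same argument applies to $c'$ and ends at the same distribution. The acceptance probabilities on $q(c,e,\sigma)$ and $q(c',e,\sigma)$ therefore differ by $L^{O(1)}/\lambda=o(1)$.

As functions of $\sigma$, both tests and their negations have circuits of size at most $W^2$. If the first were 1 throughout $\Sigma$ and the second 0 throughout $\Sigma$, their acceptance probabilities would be above $3/4$ and below $1/4$. $\square$

Proof of theorem \ref{Main}: The satisfiable case is in section \ref{Yes}. In the unsatisfiable case, lemma \ref{Hidden} shows that the alive hidden modes agree on $\delta_c(p)$ at each step. They form a majority, so by induction none is ever dropped. By (\ref{Link}) with $p=y_j$, and (P2), there are at least $0.92K$ hidden modes $c$ on whose clean queries $D$ outputs $C_y(0,A,u)\oplus(c\bmod2)$. These include modes of both parities. The output of $D$ is then a test that contradicts lemma \ref{Hidden}. So the reduction outputs a yes instance with probability at most $1/3$. $\square$

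\section{Conclusion}

Replacing programs by circuits makes the simplest explanation computable, but finding it, or even its size, is NP-hard in the sense of theorem \ref{Main}. This holds when every bit of the data is given. If $I$ can be computed in randomized quasi-polynomial time, then so can every problem in NP. If 3SAT needs randomized time $2^{n_0^{\Omega(1)}}$, then for some $\delta>0$ the index complexity of strings of length $2^n$ cannot be computed in time $2^{2^{n^\delta}}$.

NP search reduces to 3SAT. So an oracle for the value of $I$ suffices to find an exactly minimum NAND circuit in randomized quasi-polynomial time, even for partially specified data. Kabanets and Cai asked for a search-to-decision reduction for MCSP \cite{KC}. In polynomial time, Gajulapalli recently obtained circuits of size $O(t^{1+\delta})$ when the optimum over the full binary basis is $t$, for any fixed $\delta>0$ \cite{Gaj}.

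\section{Future Work}

We have not obtained a polynomial time reduction. That would need queries of length $O(\lg s)$, and both our passwords and our tags are longer. We have also treated only the NAND basis, and by duality NOR. The gap between our two cases is a factor $1+L^{-O(1)}$, which does not survive translation to another basis. Over the De Morgan or full binary basis, associativity makes many circuits equivalent, so lemmas \ref{Count} and \ref{Typical} would need a different prior.

The theorem concerns the value of $I$. It leaves open the complexity of a single prediction by the minimum index complexity predictor of \cite{WS}, and of prediction on average under the circuit prior.

\section{Appendix}

\subsection{Proof of lemma \ref{Constraints}} \label{ConstraintProof}

Start from Label Cover. Replace each vertex by as many copies as there are vertices on the other side, joining all copies of adjacent vertices. This preserves the value and makes the graph regular. Let $\mathcal V$ be its vertex set. As in the usual reduction to monotone satisfiability (see \cite{DS}), give each edge a DNF on (vertex, label) pairs, with one term for each consistent labeling of its ends.

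Suppose $G|\mathcal V|$ pairs satisfy all these DNFs. At least half the edges then have at most $4G$ chosen labels at each end, and picking among the chosen labels at random gives value at least $1/(32G^2)$. Take $G=2L\ell$ and $j=O(\lg L)$ large enough to rule this out when $\psi$ is unsatisfiable. The instance has size $2^{o(L)}$ and $L^{O(1)}$ labels.

Let $N_0\le G|\mathcal V|$ be the least power of two that is at least $L\ell|\mathcal V|$. Replace each pair by the conjunction of $L$ independent uniform variables from $[N_0]$. A perfect labeling uses at most $L|\mathcal V|\le N_0/\ell$ variables. The probability that some set of $N_0/2$ variables contains the lists of $N_0$ different pairs is at most $2^{N_0}(2^{o(L)}2^{-L})^{N_0}=o(1)$. $\square$

\subsection{Local structure of the network} \label{Local}

Fix the shapes of the trees, and put $k=\lfloor L^{0.1}\rfloor$. For the analysis only, give each gate a fair coin that says which input comes first. To \emph{evaluate} a gate, evaluate its first input, and evaluate the second only if the first is 1. The value of a pointer is remembered once it has been followed. Let $\Read(v,A)$ be the set of sources read in evaluating $v$ under $A$. Changing $A$ outside this set does not change the evaluation.

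Call each tree, source and tap a \emph{component}. In the \emph{ideal} network, a pointer chooses its target as before, but is attached to a private copy of the subtree at that target, with fresh pointers, coins and background bits. If pointers are revealed only when followed, the real and ideal networks can be coupled until a pointer lands in a component that has already been entered. We call this a \emph{collision}.

Each ideal node is a read-once formula on independent bits. Since $1-\varphi^2=\varphi$, every vertex of it is 1 with probability $\varphi$. An evaluation therefore visits a given vertex at depth $j$ with probability $\chi^j$, where $\chi=(1+\varphi)/2<0.81$. A leaf has at most one ancestor at each distance. So from a uniform gate of a tree, the expected number of leaves of that tree visited is at most $(1+1/\ell)\chi/(1-\chi)<5$. Let $f_i$ be the expected number of pointers in stages $i_0$ and above that are followed, starting from a pointer in stage $i\ge i_0\ge1$. By induction,
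\begin{equation} \label{Cost}
f_i\le1+\frac5i\sum_{i_0\le j<i}f_j\le(i/i_0)^5,
\end{equation}
because $1+\frac56(z^5-1/z)\le z^5$ for $z\ge1$.

\begin{lemma} \label{Flip}
Give the inputs of a read-once NAND formula independent values of mean $\varphi$. Except with probability $2^{1-k}$, its value can be changed by complementing at most $k$ inputs.
\end{lemma}

Proof: Let $X$ be the least number needed. We show by induction that given value 0, $\Pr[X\ge2]\le1/9$ and $\mathbb E2^{X-1}\le1.2$, while given value 1 these are at most $1/3$ and $1.6$. For an input, $X=1$. Given value 0, $X$ is the minimum of two independent costs $X',X''$ for value 1. So $\Pr[X\ge2]\le1/9$ and $\mathbb E2^{X-1}\le1+\frac13(\mathbb E2^{X'-1}-1)\le1.2$. Given value 1, with probability $\varphi^3<0.2361$ both inputs are 0 and their costs add. Otherwise $X$ is the cost of the single 0 input. The bounds become $\varphi^3+(1-\varphi^3)/9<1/3$ and $2.88\varphi^3+1.2(1-\varphi^3)<1.6$. Markov's inequality finishes the proof. $\square$

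Call a node \emph{flippable} if some mask of size at most $k$ changes its background value. Starting from the empty mask, repeatedly add to the current mask $A$ a member of $\Read(v,A)$, at most $2k^2$ times. The \emph{support} $S(v)$ is the union of the sets $\Read(v,A)$ over all masks reachable in this way. For any mask $A$,
\begin{equation} \label{Support}
|A\cap S(v)|\le2k^2\quad\Longrightarrow\quad v(A)=v(A\cap S(v)).
\end{equation}
Indeed, keep adding members of $A$ that the current evaluation reads, until there are no more. The final evaluation is also the evaluation under $A$ and under $A\cap S(v)$. Let $S^+(v)=S(v)\cup\bigcup_c\Read(v,M_c)$.

\begin{lemma} \label{Sparse}
There is $T=L^{O(1)}$ such that, with probability at least $1-W^{-1/2}$:
\begin{enumerate}[label=(\alph*)]
\item every evaluation under a password or a mask $M_c$ follows at most $T$ pointers, and hence $|S(v)|\le2^{L^{1/4}}$ for all $v$;
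\item every source lies in $S^+(v)$ for at most $W^{0.01}$ nodes $v$;
\item no node is the target of more than $L$ pointers.
\end{enumerate}
Moreover, draw $L^{O(1)}$ nodes independently and uniformly from the stages below a given stage. Each is flippable except with probability $O(2^{-k})$. Their background values are within $W^{-1/3}$ in total variation of independent bits of mean $\varphi$. Their values in a given mode are within $o(1)$ of such bits.
\end{lemma}

Proof: By Chebyshev's inequality, all $|M_c|\le2\epsilon W$ except with probability $W^{-1+o(1)}$. Fix such masks.

For (a), stop an evaluation at any time when it has followed $L^{O(1)}$ pointers. It is in progress in at most one tree per stage, so it will finish once at most $m(\ell+1)+1$ pending pointers are evaluated. By (\ref{Cost}), their ideal evaluations follow at most $T_0=L^{O(1)}$ pointers in total, with probability at least $3/4$. The probability of a collision, or of reaching a masked source, in $T_0$ steps is $L^{O(1)}(1/W+\epsilon)=o(1)$. So whatever the past, the evaluation ends within $T_0$ more pointers with probability at least $1/2$. It exceeds $T=\ell^2T_0$ with probability at most $2^{-\ell^2}$. There are fewer than $2^\ell$ pairs of a node and a relevant mask.

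For (b), fix a source and draw 200 independent uniform nodes. Compute their sets $S^+$ in turn, cutting each computation off after $W^{o(1)}$ pointers, a limit that is never reached under (a). To read the source, a computation must start or land in that source or in a component entered by a previous computation. Given the past, this has probability $W^{-1+o(1)}$. So the number of nodes whose truncated computation reads the source has 200th moment $W^{o(1)}$. It exceeds $W^{0.01}$ with probability $W^{-2+o(1)}$, and we sum over sources.

For (c), the number of pointers to a node is a sum of independent indicators with mean $O(\lg m)$. It exceeds $L$ with probability at most $W^{-2}$.

For the last assertions, couple the computations of the supports of the sampled nodes with the ideal network. Under (a) they follow $W^{o(1)}$ pointers, so a collision has probability $W^{-1+o(1)}$. These computations determine the background values and flippability, and lemma \ref{Flip} applies. In a given mode, couple just the evaluations, which reach a masked source with probability $L^{O(1)}\epsilon$. $\square$

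Proof of (P2) and (P3): With probability $1-o(1)$ every source lies in at most $2\epsilon K$ masks $M_c$, by a Chernoff bound. By (a), only $o(K)$ of them meet $\Read(u,A)$, which gives (P2). A password can change a tap $u$ in mode $c$ only by meeting $S^+(u)$. By (b), it changes at most $\alpha W^{0.01}$ taps, which gives (P3). $\square$

\subsection{Identifying the trees}

We prove (P1). Order the trees stage by stage. Call two nodes \emph{adjacent} if their supports meet. A tree with leaf targets $v_1,\dots,v_{\ell+1}$ is \emph{regular} if:
\begin{enumerate}
\item the $v_i$ are pairwise at distance at least 4 in the adjacency graph on the sources and the gates of preceding trees;
\item each $v_i$ is changed by some mask $Z_i\subseteq S(v_i)$ of size at most $k$;
\item starting from the background, each gate of the tree can be changed by complementing at most $k$ leaves below it.
\end{enumerate}
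The graph in condition 1 is independent of the tree's pointers. Except with probability $W^{-1/2}$ it has degree at most $W^{0.02}$. By lemmas \ref{Flip} and \ref{Sparse} and (\ref{Support}), a tree is regular except with probability $O(\ell2^{-k})$.

Consider masks that are unions of the sets $Z_i$ of a regular tree. By (\ref{Support}), including $Z_i$ complements leaf $i$ and no other leaf. The support of any preceding node meets at most one $S(v_i)$, so on these masks its value depends on the presence of at most one $Z_i$.

Call distinct nodes \emph{twins} if they agree on all masks of size at most $2k^2$. Let $v$ be a gate of a regular tree. Its two inputs can be changed separately by masks of size at most $k^2$, and $v$ depends on both of these choices. A preceding node depends on at most one of them. So does any other gate of the same tree that is not an ancestor of $v$. For an ancestor, exchange the roles of the two gates. Thus $v$ has no twin in or before its own tree.

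In each class of twins, all members but the first therefore lie in irregular trees. So among the stages below any given one, the expected fraction of nodes having a twin there is $O(\ell2^{-k})$. Except with probability $O(\ell^22^{-k})=o(\ell^{-2})$, a tree $R$ is regular and none of its targets has a twin in the stages before $R$. By Markov's inequality, it remains to show that such an $R$ is identifiable.

Let $R'$ have $\ell$ gates and agree with $R$ on all passwords. Given one or two leaves of $R$, we can set every side input on their paths to the root to 1 by complementing at most $2hk$ other leaves. The root then depends on the given leaves. All masks used below have size $O(hk^2)\le\alpha$, so they are passwords.

First apply this to a single leaf $i$. Adding $Z_i$ changes the root, so it changes some leaf $v_i'$ of $R'$, which must be adjacent to $v_i$. These leaves are distinct for distinct $i$, so they are all the leaves of $R'$. On unions of the sets $Z_j$, each $v'_i$ is either always equal to $v_i$ or always its complement.

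Next push the negations in both trees to the leaves, so that the gates alternate between OR and AND, starting with OR. Apply the observation to two leaves $i,j$. Then $R$ restricts to the AND or the OR of two literals, according to the type of their least common ancestor. Since $R'$ restricts to the same function, its ancestor has the same type and its literals are the same. These types determine an alternating binary tree up to swaps: the leaf sets below an OR root are the connected components of the graph of AND pairs, and dually for an AND root. So $R$ and $R'$ have the same shape up to swaps. The depth of a leaf determines its sign, so $v_i'$ equals $v_i$ on these masks.

Finally, suppose $v_i'$ and $v_i$ are different nodes. They are not twins, so they differ on a mask $A'$ of size at most $2k^2$. By (\ref{Support}) we may take $A'\subseteq S(v_i)\cup S(v'_i)$. By condition 1, this union is disjoint from $S(v_j)\cup S(v'_j)$ for all $j\ne i$. Set the side inputs of leaf $i$ to 1 and add $A'$. The two trees now differ at exactly that leaf, so their roots differ. This is a contradiction. $\square$

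\subsection{Entropy of the keys} \label{Keys}

We prove (P4). The plan is to find many pointers that can be seen from the taps, share them out among the blocks, and conclude that the keys have almost full entropy.

\emph{Free leaves.} Let $b=\lfloor(\lg L)/100\rfloor$, and let $\gamma$ be least with $\lfloor b/20\rfloor^{\gamma-1}\ge m$. Then $2^\gamma=L^{o(1)}$. For $1\le i\le\gamma$, \emph{band} $i$ consists of the stages in $(m2^{-i},m2^{1-i}]$. Nodes in stages up to $m2^{-\gamma}$ are \emph{low}.

The \emph{weight} of a vertex of a tree is the sum of $\chi^{j}$ over the leaves below it, where $j$ is the distance to the leaf. The weights in a tree sum to at most $6\ell$. A leaf is \emph{light} if it has at least $b$ proper ancestors, and the side inputs at the first $b$ of them have weight at most $8^b$. At most $2^b+2^b\cdot6\ell/8^b$ leaves of a tree are not light, so at least $\ell/2$ are.

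Mark each light leaf of band $\gamma$ independently with probability $1/L$. Call it \emph{free} if it is marked and its target is low. A target is low with probability at least $1/2$, so the number of free leaves is concentrated around a mean of at least $s/L^{1+o(1)}$.

A \emph{view} of a free leaf $j$ is a tap $u_j$ and sets of sources $Z_j\subseteq\Gamma_j$, with $|Z_j|\le L^{0.2}$ and $|\Gamma_j|\le2^{L^{0.3}}$, having the following property. Under every mask $A$ with $A\cap\Gamma_j=Z_j$, and for every choice of low targets for the free leaves, $u_j$ equals the value of $j$, up to a fixed complementation.

\begin{lemma} \label{Views}
With probability $1-o(1)$, there are $J=\lceil s/L^2\rceil$ free leaves with views such that each tap is used at most $2^{\sqrt L}$ times and each source lies in at most $W^{0.02}$ sets $Z_j$.
\end{lemma}

Proof: Condition on a given leaf $j$ being free. We first find a short path from $j$ to a tap. Start with $X_\gamma=\{j\}$. Suppose $X_i$ is a set of light leaves in distinct trees of band $i$, and consider the $b|X_i|$ gates that are among their first $b$ ancestors. The trees of band $i-1$ independently contain a light leaf pointing to one of these gates, and the expected number that do is at least $(1/4-o(1))b|X_i|$. Except with probability $e^{-\Omega(b|X_i|)}$, we can choose $\lfloor b/20\rfloor|X_i|$ such leaves in distinct trees as $X_{i-1}$. Finally $|X_1|\ge m$, so some tap points to one of its ancestor gates except with probability $e^{-\Omega(b)}$. The failure probabilities sum to $o(1)$. The resulting path has at most $b\gamma$ side inputs, each of weight at most $8^b\le L^{0.03}$.

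This search reveals which of the examined pointers hit the specified gates. With probability $1-o(1)$, only $L^{O(1)}$ do, and no two are in one tree. The other pointers remain independent, each conditioned at most to avoid $L^{O(1)}$ gates that are not low.

Now demand the value 1 at each side input. A gate passes a demand for 0 to both its inputs, as a demand for 1. It passes a demand for 1 to a random input, as a demand for 0. Demands pass through pointers and stop at low nodes. A vertex at depth $t$ is reached with probability at most $2^{-\lfloor t/2\rfloor}\le2\chi^t$. Since $\sum_{t\ge1}2^{-\lfloor t/2\rfloor}=3$, the bound (\ref{Cost}) holds for this process too. In the ideal network the expected number of pointers followed is therefore at most
\[
2b\gamma\,8^b\,2^{5\gamma}=L^{0.03+o(1)}.
\]
By coupling, with probability $1-o(1)$ at most $L^{0.1}$ pointers are followed, none of them is marked, and none enters a tree already met in the search or in this process. The low nodes reached are independent and uniform. By lemma \ref{Sparse}, with probability $1-o(1)$ they are flippable and have disjoint supports. Let $\Gamma_j$ be the union of these supports. For each of the nodes whose background value differs from its demand, put into $Z_j$ a flipping mask of size at most $k$ inside its support. By (\ref{Support}), every mask with $A\cap\Gamma_j=Z_j$ meets all demands, so this is a view.

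By Markov's inequality, with probability $1-o(1)$ most free leaves get such a view. Join two components when a pointer connects them. By lemma \ref{Sparse}(c) this graph has degree $L^{O(1)}$, and each view is built within distance $\gamma+L^{0.1}+1$ of its leaf. So each tap and each low node serves at most $2^{\sqrt L}$ views. Lemma \ref{Sparse}(b) then gives the bound for sources. $\square$

\emph{Private leaves.} The conclusion of lemma \ref{Views} does not involve the targets of the free leaves, the masks $M_c$, or the groups. Choose the views by a rule that does not depend on these.

Mode $c$ \emph{claims} leaf $j$ if $Z_j\subseteq M_c$ and an independent coin of bias $1/(KL\epsilon^{|Z_j|})\le1$ comes up heads. This has probability exactly $1/(KL)$. For a fixed pair $(g,c)$, count the leaves claimed by $c$ whose tap is in group $g$. The mean is $\mu=J/(NKL)\ge\lambda L^2$. Two leaves with different taps and disjoint sets $Z_j$ have nonpositive covariance, by $L$-wise independence. So the variance is at most
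\[
\frac{J2^{\sqrt L}}N+\frac{JL^{0.2}W^{0.02}}{N^2}=o(\mu^2).
\]
Such a leaf is \emph{private} to $(g,c)$ if also $M_c\cap\Gamma_j=Z_j$ and no other mode claims it. Given the claim, this fails with probability at most $\epsilon|\Gamma_j|+1/L=o(1)$. So $(g,c)$ has at least $\lambda L$ private leaves with probability $1-o(1)$.

By the last assertion of lemma \ref{Sparse} and Chebyshev's inequality, with probability $1-o(1)$ the fraction of low nodes equal to 1 in mode $c$ lies in $[0.3,0.7]$. Call $(g,c)$ \emph{rich} if both events hold. With probability $1-o(1)$, all but $o(NK)$ pairs are rich.

\emph{Entropy.} Condition on such an outcome of everything except the targets of the free leaves and the seeds of $\Ext_1$. These targets are independent uniform low nodes. For a rich pair, let $\beta_{g,c}$ list the values in mode $c$ of $\lambda L$ private leaves. The strings $\beta_{g,c}$ are independent. Each takes any value with probability at most $0.7^{\lambda L}\le2^{-\lambda L/2}$, and is determined by the block $\tau_{g,c}(\emptyset)$.

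Order the pairs, and let $\Pi_{g,c}$ consist of the earlier keys and their seeds. The seeds are independent of the strings $\beta_{g,c}$, and all the keys together have $NK\lambda$ bits. By independence, the mutual informations between $\beta_{g,c}$ and $\Pi_{g,c}$ therefore sum to at most $NK\lambda$. All but $o(NK)$ of them are at most $\lambda\sqrt L$.

Fix a rich pair with this bound, and drop the subscripts. The positive part of $\lg(\Pr[\beta\mid\Pi]/\Pr[\beta])$ has mean at most $\lambda\sqrt L+1$, so it is at most $\lambda L/4$ with probability $1-o(1)$. In that event the observed block has conditional probability at most $2^{-\lambda L/4}$ given $\Pi$. Hence, on average over $\Pi$, the block is within $o(1)$ of a source of min-entropy $2\lambda$. Its seed is fresh, so the key has entropy $(1-o(1))\lambda$ given $\Pi$ and that seed. By the chain rule, the table of keys has entropy $(1-o(1))NK\lambda$. It therefore lies in any fixed set of $2^{0.999NK\lambda}$ tables with probability $o(1)$.

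\emph{Known keys.} For a restricted test, fewer than $2^{\lambda/2}$ strings $\kappa$ raise its acceptance probability by more than $1/\lambda$. Otherwise the uniform distribution on them would contradict the guarantee of $\Ext_2$. The same holds for those that lower it. A circuit of size at most $s/L^7$ has $2^{L^{O(1)}}$ restricted tests, so it knows at most $2^{2\lambda/3}$ strings. There are $2^{O(s/L^6)}=2^{o(NK\lambda)}$ such circuits. The number of tables violating (P4) is thus at most
\[
2^{o(NK\lambda)}\cdot2^{NK}\cdot2^{(1-1/300)NK\lambda}\le2^{0.999NK\lambda}.
\]
This proves (P4), and completes the proof of lemma \ref{Properties}. $\square$

\subsection{Glossary of Terms}

$I(x)$ := the index complexity, the least number of NAND gates computing the truth table $x$.

$L$, $W$ := the scale $\lceil\lg n_0\rceil^2$, and the number $2^L$ of nodes in each stage.

$m$, $\ell$ := the number of stages of trees, and the number of gates in a tree.

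$s$, $s^*$ := the size of the network, and the size threshold.

$\alpha$ := the largest size of a password.

$K$, $M_c$, $\epsilon$ := the number of modes, the mask of mode $c$, and its expected density.

$N$, $\kappa_{g,c}$, $\lambda$ := the number of variables, the key of variable $g$ in mode $c$, and its length.

$\mathcal F$, $\Omega$ := the strings supposed to have small circuits, and the words of the circuits we keep.

$Q$, $r$ := the prior on words, and an upper bound on $-\lg Q(\Omega)$.

$E$, $B$ := the number of early nodes, and the number of blank pointers.

$V$, $P$ := the valid fillings, and the valid targets of the movable wire.

$S(v)$ := the support of a node $v$ of the network.

\end{document}
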